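# Distributed Dual Gradient Tracking in Arbitrary Networks: Convergence Is Equivalent to Reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed dual gradient tracking algorithm (DDGT) of Zhang, You and Cai mixes prices with a row-stochastic matrix $A$ and surpluses with a column-stochastic matrix $B$. Existing analyses require at least a common root for the two graphs. This paper drops all connectivity assumptions and asks for which pairs $(A,B)$ the iteration still converges. For two or more resources, we show that DDGT converges at small stepsizes for all strongly convex and Lipschitz smooth costs if and only if $\lim_k A^kB^k$ satisfies Kolmogorov's cycle condition. When each node sends its surplus to the groups that set its price, we identify the limit as the solution of a multi-zone problem with reweighted costs. On such networks, any violation of the condition produces quadratic costs for which every stepsize diverges. Finally, we show that a single resource obeys a different criterion.

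## I. Introduction

In a distributed resource allocation problem (DRAP), nodes with private costs must meet a total demand by communicating with their neighbors. In DDGT [1], each node holds a price, produces its best response to that price, and passes on a surplus that records unmet demand. On a strongly connected network the prices agree in the limit and the allocation is optimal.

Many networks are not strongly connected. For example, several substations may set prices independently while sharing customers, who average the prices they hear and report their imbalance back. A common price is then out of reach, but one would still expect a small stepsize to make the iteration settle. We ask: *on exactly which networks does DDGT converge, and what does it compute there?*

### A. Literature review

Surplus methods for directed graphs were developed for averaging in [4] and for economic dispatch in [5]. DDGT applies the push-pull gradient method (PPG) of [2], [3] to the dual of a DRAP, and [1] analyzes it on strongly connected graphs.

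The weakest connectivity hypothesis we know for PPG is that of Pu, Shi, Xu and Nedić [2]. The graphs of $A$ and $B^{\mathsf T}$ may differ, but they must contain spanning trees with a common root. Recent work on dual gradient tracking [6], [7] and on stochastic PPG [8], [9] keeps this hypothesis or a stronger one. Networks with several roots have been studied for diffusion methods with one mixing matrix [10]. There the followers do not influence the roots, whereas in DDGT their surpluses do.

Our proofs use several classical ideas:

- The cycle condition is Kolmogorov's criterion for reversible Markov chains [11].
- Stability for all costs is a block version of D-stability [12].
- The determinant test in Lemma 3(b) follows Niederlinski's test for integral control [13].
- Zeros of determinantal polynomials in half-planes, and their link with symmetric representations, are studied in [14], [15].

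### B. Our contributions

Let $M=\lim_kA^kB^k$. Theorem 1 shows that, with at least two resources, the cycle condition on $M$ is necessary and sufficient for convergence with all smooth strongly convex costs. Under the common-root hypothesis all entries of $M$ are equal, so the condition is automatic in earlier work. To our knowledge, this is the first classification for DDGT or PPG that assumes no connectivity. Corollary 1 determines exactly when the limit solves the original DRAP.

Theorem 2 identifies the limit on networks such as the substation example, and allows nonsmooth costs and local constraints. It also bounds the mismatch between the two sets of weights that can be tolerated, with the sharp order $\kappa^{-1/2}$ in the condition number $\kappa$. Theorem 3 gives the exact criterion for one resource and two price-setting groups. The case of one resource and three or more groups is not classified here.

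### C. Paper organization and notations

Section II states the problem. Section III reduces DDGT to its slow dynamics, Section IV gives the results, and Section V works out two examples. Theorem 1 is proved in the Appendix.

Node variables are the rows of $n\times m$ matrices, on which $n\times n$ matrices act from the left. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\|\cdot\|_2$ for the spectral norm, and $\mathbf 1$ for the all-ones vector. The prefix $\Delta$ denotes the difference between two values of a variable.

## II. Problem formulation

The DRAP with $n$ nodes and $m$ resources is

$$\min\ \sum_{i=1}^nF_i(w_i)\quad\text{subject to}\quad w_i\in\mathcal W_i\subseteq\mathbb R^m,\quad \sum_iw_i=\sum_id_i. \tag{1}$$

Let $\phi_i(p)=\arg\min_{w\in\mathcal W_i}\{F_i(w)-p^{\mathsf T}w\}$, and let $\Phi$ apply $\phi_i$ to row $i$. With $D$ the matrix of demands, DDGT is

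$$P_{k+1}=A(P_k+\alpha S_k),\qquad W_{k+1}=\Phi(P_{k+1}),\qquad S_{k+1}=BS_k-(W_{k+1}-W_k), \tag{2}$$

started from $P_0=W_0=0$ and $S_0=D$. The following assumptions hold throughout.

**Assumption 1 (Weights).** $A$ is row-stochastic, $B$ is column-stochastic, and both have positive diagonals.

**Assumption 2 (Costs).** Each $F_i:\mathbb R^m\to\mathbb R$ is $\mu$-strongly convex, and each $\mathcal W_i$ is nonempty, closed and convex.

For $w=\phi_i(p)$, Assumption 2 gives $\Delta p^{\mathsf T}\Delta w\ge\mu\|\Delta w\|^2$. In particular, $\Phi$ is $1/\mu$-Lipschitz.

We call the costs *$(\mu,L)$-regular* if, in addition, $\mathcal W_i=\mathbb R^m$ and $\nabla F_i$ is $L$-Lipschitz. This is the class for which [1] proves linear convergence. For such costs, [17, Theorem 2.1.12] gives

$$\Delta p^{\mathsf T}\Delta w\ \ge\ \frac{\mu L\|\Delta w\|^2+\|\Delta p\|^2}{\mu+L}. \tag{3}$$

*Quadratic costs* are the regular costs $F_i(w)=\frac12w^{\mathsf T}H_i^{-1}w$ with $H_i$ symmetric positive definite. For them $\Phi$ is a linear map, denoted by $H$. We say that DDGT *diverges* at the stepsize $\alpha$ if $\limsup_k\|W_k\|^{1/k}>1$ for every $D$ outside a proper linear subspace.

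## III. The DDGT on an arbitrary network

### A. The matrix $M$ and reversibility

By Assumption 1, the limits $A^\infty=\lim A^k$ and $B^\infty=\lim B^k$ exist. The matrices $\tilde A=A-A^\infty$ and $\tilde B=B-B^\infty$ have spectral radius less than one.

Let $\mathcal A_1,\dots,\mathcal A_r$ be the closed communicating classes of the Markov chain $A$. These are the groups that hear no outside price. Let the columns of $\Pi_A$ be their stationary distributions, and let $U_{ij}$ be the probability of absorption in $\mathcal A_j$ from node $i$. Define $\mathcal B_1,\dots,\mathcal B_s$, $\Pi_B$ and $V$ in the same way for $B^{\mathsf T}$. Then

$$A^\infty=U\Pi_A^{\mathsf T},\qquad B^\infty=\Pi_BV^{\mathsf T},\qquad M=A^\infty B^\infty=UCV^{\mathsf T},\qquad C=\Pi_A^{\mathsf T}\Pi_B .$$

Note that $C_{jl}>0$ exactly when $\mathcal A_j\cap\mathcal B_l\ne\emptyset$. The entry $M_{ij}$ measures how fast a lasting shortage at node $j$ raises the price at node $i$.

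**Definition 1.** $M$ is *reversible* if every sequence of nodes $i_1,\dots,i_\ell$ satisfies

$$M_{i_1i_2}M_{i_2i_3}\cdots M_{i_\ell i_1}=M_{i_2i_1}M_{i_3i_2}\cdots M_{i_1i_\ell}. \tag{4}$$

Draw an arc $i\to j$ when $M_{ij}>0$, and call the strong components of this digraph the *components* of $M$. Then (4) holds if and only if there are $\lambda_i>0$ with

$$\lambda_iM_{ij}=\lambda_jM_{ji}\quad\text{whenever } i,j \text{ lie in the same component.} \tag{5}$$

Indeed, under (4) an arc inside a component lies on a cycle, so its reverse is also an arc. Define $\lambda_j$ as the product of the ratios $M_{ab}/M_{ba}$ along a path from a base node of the component to $j$. By (4), this does not depend on the path. Conversely, if either side of (4) is nonzero, all its nodes lie in one component, and multiplying the identities (5) gives (4). In particular, reversibility can be tested in polynomial time.

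**Definition 2.** The network is *matched* if $A^\infty$ and $(B^\infty)^{\mathsf T}$ have the same zero pattern.

In a matched network the two families of closed classes coincide, and we number them alike. Then $C$ is a positive diagonal matrix, and $U$ and $V$ have the same zero pattern. Strongly connected networks are matched. So are all networks in which surpluses travel backward along the links that carry prices.

### B. Reduction to the slow dynamics

Put $E_k=D-W_k$ and $R=(I-\tilde B)^{-1}$. Direct multiplication gives

$$R(I-B)=I-B^\infty,\qquad R\tilde B=R-I. \tag{6}$$

Fix any factorization $M=XY^{\mathsf T}$ with $X,Y\in\mathbb R^{n\times\rho}$, where $\rho=0$ is allowed if $M=0$.

**Lemma 1.** There are matrices $\Gamma,\Psi,\Theta$ depending only on $A$ and $B$, with $\Gamma$ of spectral radius less than one, such that

$$Q_{k+1}=Q_k+\alpha Y^{\mathsf T}E_k,\qquad \Xi_{k+1}=\Gamma\Xi_k+\Psi E_k,\qquad P_k=XQ_k+\alpha\Theta\Xi_k, \tag{7}$$

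where $Q_0=0$ and $\Xi_0=0$. The function $G_0(z)=\Theta(zI-\Gamma)^{-1}\Psi$ satisfies

$$G_0(1)=(I-\tilde A)^{-1}\tilde AB^\infty+A^\infty R(I-B^\infty). \tag{8}$$

If $E_k\to E$, then $\Theta\Xi_k\to G_0(1)E$ and $S_k\to B^\infty E$.

*Proof.* Let $\tilde S_k=S_k-E_k$ and $\tilde P_k=(I-A^\infty)P_k/\alpha$. By (2), $\tilde S_{k+1}=B\tilde S_k-(I-B)E_k$ and $\tilde S_0=0$, so $B^\infty\tilde S_k=0$. Hence

$$\tilde P_{k+1}=\tilde A(\tilde P_k+\tilde S_k+E_k),\qquad \tilde S_{k+1}=\tilde B\tilde S_k-(I-B)E_k .$$

This is the recursion for the stacked matrix $\Xi_k=(\tilde P_k;\tilde S_k)$. Its matrix $\Gamma$ is block triangular with diagonal blocks $\tilde A$ and $\tilde B$.

By (6), $R\tilde S_{k+1}=R\tilde S_k-S_k+B^\infty E_k$. Thus $A^\infty(P_k+\alpha R\tilde S_k)$ changes by $\alpha ME_k$ at step $k$, so it equals $XQ_k$. This proves (7) with $\Theta=[\,I,\ -A^\infty R\,]$.

For a constant input $E$, the steady state is $\tilde S=-(I-B^\infty)E$ and $\tilde P=(I-\tilde A)^{-1}\tilde AB^\infty E$. The remaining claims follow. ∎

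Define the *reduced map* $N(Q)=Y^{\mathsf T}\Phi(XQ)$. The next lemma is a standard two-time-scale argument.

**Lemma 2.** Fix $\mu$ and $L$. Suppose there are $\beta,c>0$ and a norm $\|\cdot\|_*$ in which $I-\beta N$ is $(1-c\beta)$-Lipschitz for all $(\mu,L)$-regular costs. Then there is $\bar\alpha>0$ such that DDGT converges linearly for all these costs, all $D$ and all $\alpha\in(0,\bar\alpha)$. The limit satisfies $M(D-W_\infty)=0$.

*Proof.* For $\alpha\le\beta$, the map $I-\alpha N$ is a convex combination of $I$ and $I-\beta N$, so it is $(1-c\alpha)$-Lipschitz. This remains true if a constant is added to the argument of $\Phi$, since that only adds linear terms to the costs.

Choose a norm $\|\cdot\|_\circ$ in which $\Gamma$ contracts by a factor $\sigma<1$. For $k\ge1$ we have $E_k=D-\Phi(P_k)$, so (7) iterates a fixed map $(Q,\Xi)\mapsto(Q^+,\Xi^+)$. For a constant $K>0$ independent of $\alpha$,

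$$\|\Delta Q^+\|_*\le(1-c\alpha)\|\Delta Q\|_*+K\alpha^2\|\Delta\Xi\|_\circ,\qquad \|\Delta\Xi^+\|_\circ\le K\|\Delta Q\|_*+(\sigma+K\alpha)\|\Delta\Xi\|_\circ .$$

In the norm $\|Q\|_*+\frac{c\alpha}{2K}\|\Xi\|_\circ$, its Lipschitz constant is at most
$$\max\{1-c\alpha/2,\ \sigma+K\alpha+2K^2\alpha/c\},$$
which is less than one for small $\alpha$. At the fixed point, $Y^{\mathsf T}E=0$. ∎

**Lemma 3.** Let the costs be quadratic.

(a) If $HM$ has a negative eigenvalue, and in particular if $\det N<0$, then DDGT diverges at all sufficiently small $\alpha>0$.

(b) If the network is matched, $X=U$, $Y=VC$ and $\det N<0$, then DDGT diverges at every $\alpha>0$.

*Proof.* Here $W_k=HP_k$ for all $k\ge0$. Let $\hat E(z)=\sum_kE_kz^{-k}$ and $G(z)=M/(z-1)+G_0(z)$. By (7), for large $|z|$,

$$(I+\alpha HG(z))\hat E(z)=\frac z{z-1}D .$$

The function $\chi(z)=\det(I+\alpha HG(z))$ is analytic for $|z|>1$ and tends to $1$ at infinity. If $\chi(z_0)=0$ with $|z_0|>1$, then $(I+\alpha HG)^{-1}$ has a pole at $z_0$. So does the rational function $\hat E$ for all $D$ outside a proper subspace, and then $\limsup\|E_k\|^{1/k}\ge|z_0|$. It therefore suffices to find such a zero.

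(a) As $\alpha\to0$, we have $\chi(1+\alpha\nu)\to\det(I+HM/\nu)$ locally uniformly on $\operatorname{Re}\nu>0$. The limit is not identically zero and has a positive root. Hurwitz's theorem gives the required zero for all small $\alpha$. If $\det N<0$, then $N=Y^{\mathsf T}HX$ has a negative eigenvalue, which it shares with $HM=HXY^{\mathsf T}$.

(b) By the Schur complement formula,

$$(z-1)^{\rho m}\chi(z)=\det\begin{bmatrix}I+\alpha HG_0(z)&-\alpha HX\\ Y^{\mathsf T}&(z-1)I\end{bmatrix}.$$

Since $C$ is invertible, (8) has the form $G_0(1)=K_1Y^{\mathsf T}+XK_2$. At $z=1$, one block row operation and one block column operation therefore remove $G_0(1)$. The determinant then equals $\alpha^{\rho m}\det N<0$. Hence $\chi$ changes sign on $(1,\infty)$. ∎

## IV. Convergence analysis

### A. The networks on which DDGT converges

**Theorem 1 (Convergence and reversibility).**

(a) Let $M$ be reversible and $m\ge1$. For all $0<\mu\le L$ there is $\bar\alpha>0$ such that DDGT converges linearly for all $(\mu,L)$-regular costs, all demands and all $\alpha\in(0,\bar\alpha)$. The limit satisfies $M(D-W_\infty)=0$.

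(b) Let $M$ be not reversible and $m\ge2$. There are quadratic costs for which DDGT diverges at all sufficiently small $\alpha>0$. If the network is matched, the costs can be chosen so that DDGT diverges at every $\alpha>0$.

The proof is given in the Appendix.

**Remark 1.** Part (a) covers three cases on arbitrary digraphs.

- If $B=A^{\mathsf T}$, then $M$ is symmetric.
- If $A$ or $B^{\mathsf T}$ has one closed class, then $M$ has rank at most one, which implies (4).
- Suppose $A$ and $B$ use the same links, as in [1]. The $\mathcal A_j$ are the source components of the graph and the $\mathcal B_l$ are its sink components. Hence $M$ is constant on the diagonal block of each isolated strong component and zero elsewhere.

**Remark 2.** Theorem 1 also holds for PPG with smooth strongly convex local functions, which is (2) with iterates $-P_k$, $W_0=\Phi(P_0)$ and $S_0=D-W_0$. A starting point $P_0\neq0$ only changes $\Xi_0$ and adds the constant $A^\infty P_0$ to $P_k$ in (7). Neither affects Lemma 2. For part (b), start PPG at zero.

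**Corollary 1 (Optimality).** DDGT converges to the solution of (1) for all regular costs, all demands and all sufficiently small $\alpha$ if and only if $A$ has one closed class, $AB^\infty$ has identical columns, and $M\ne0$.

*Proof.* Under these conditions $M=A^\infty AB^\infty$ is a positive multiple of $\mathbf 1\mathbf 1^{\mathsf T}$. By Theorem 1(a), DDGT converges, and the limit has $\mathbf 1^{\mathsf T}E=0$. Then $AS=AB^\infty E=0$, so $P=AP$ and all prices agree. These are the optimality conditions of (1).

For the converse, take $F_i(w)=\frac12\|w\|^2$. The resources decouple, so we may let $m=1$. By linearity, one small $\alpha$ serves all $D$. The limit $P=W$ is a multiple of $\mathbf 1$, and $E=D-W$ ranges over $\mathbf 1^\perp$.

Passing to the limit in (2) gives $AB^\infty E=0$. So $AB^\infty$ has identical columns, and $M=a\mathbf 1^{\mathsf T}$ for some vector $a$. By (7) and (8),

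$$P-\alpha A^\infty R(I-B^\infty)E\in\operatorname{span}(a).$$

Taking $D=\mathbf 1$ shows that $\operatorname{span}(a)=\operatorname{span}(\mathbf 1)$, so $M\ne0$. Taking $E=(I-B)v$ and using (6) gives $A^\infty v-Mv\in\operatorname{span}(\mathbf 1)$ for every $v$. Thus $A^\infty$ has rank one. ∎

For invertible $A$, this is precisely the common-root hypothesis of [2].

### B. The limit on matched networks

In a matched network, $M_{ij}>0$ if and only if $M_{ji}>0$. If $M$ is reversible, (5) therefore holds for all $i,j$. With these weights $\lambda_i$, consider

$$\min\ \sum_i\lambda_iF_i(w_i)\quad\text{subject to}\quad w_i\in\mathcal W_i,\quad V^{\mathsf T}W=V^{\mathsf T}D. \tag{9}$$

This problem has one balance constraint for each price-setting group. Since $V\mathbf 1=\mathbf 1$, these constraints imply that the total demand is met.

**Theorem 2 (Matched networks).** Let the network be matched.

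(a) Suppose $M$ is reversible and (9) has a feasible point in the relative interior of $\prod_i\mathcal W_i$. There is $c_0>0$, depending only on $A$ and $B$, such that for $0<\alpha\le c_0\mu$,
$$\sum_k\|W_k-W^\star\|^2<\infty,$$
where $W^\star$ solves (9). No smoothness is required.

(b) Whether or not $M$ is reversible, DDGT converges linearly at small stepsizes for all $(\mu,L)$-regular costs if
$$\|U-V\|_2<\frac{2\sqrt\kappa}{1+\kappa},\qquad\kappa=L/\mu .$$

*Proof.* Take $X=U$ and $Y=VC$.

(a) Pick $i_t\in\mathcal A_t$. Then $M_{ii_t}=U_{it}C_{tt}$ and $M_{i_ti}=C_{tt}V_{it}$. So (5) gives $\Lambda U=V\Omega$, where $\Lambda=\operatorname{diag}(\lambda_i)$ and $\Omega=\operatorname{diag}(\lambda_{i_t})$.

Problem (9) has a multiplier $\Upsilon\in\mathbb R^{r\times m}$ by [18, Theorem 28.2]. Hence $W^\star=\Phi(P^\star)$ with $P^\star=\Lambda^{-1}V\Upsilon=U\Omega^{-1}\Upsilon$.

Put $E^\star=D-W^\star$ and $\Xi^\star=(I-\Gamma)^{-1}\Psi E^\star$. Since $V^{\mathsf T}E^\star=0$, (8) shows that the columns of $\Theta\Xi^\star$ lie in the range of $U$. So $P^\star=UQ^\star+\alpha\Theta\Xi^\star$ for some $Q^\star$, and $(Q^\star,\Xi^\star)$ is a fixed point of (7).

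Let $\Delta$ denote the deviation from this fixed point, and let $\|Q\|_*^2=\langle Q,\Omega C^{-1}Q\rangle$. For $k\ge1$, using $V\Omega=\Lambda U$,

$$\begin{aligned}\|\Delta Q_{k+1}\|_*^2-\|\Delta Q_k\|_*^2&=-2\alpha\langle\Lambda(\Delta P_k-\alpha\Theta\Delta\Xi_k),\Delta W_k\rangle+\alpha^2\|CV^{\mathsf T}\Delta W_k\|_*^2\\&\le-2\alpha\mu\lambda_{\min}\|\Delta W_k\|^2+K\alpha^2\big(\|\Delta W_k\|^2+\|\Delta\Xi_k\|^2\big).\end{aligned}$$

Since $\sum_k\|\Gamma^k\|_2<\infty$, Young's convolution inequality gives

$$\sum_{k=1}^T\|\Delta\Xi_k\|^2\le K\Big(\|\Delta\Xi_1\|^2+\sum_{k=1}^T\|\Delta W_k\|^2\Big).$$

In both bounds $K$ depends only on $A$ and $B$. Summing the first bound over $k$ shows that $\sum_{k\le T}\|\Delta W_k\|^2$ is bounded in $T$ when $\alpha\le\mu\lambda_{\min}/(K+K^2)$.

(b) Let $P=UQ$ and $W=\Phi(P)$. The rows of $U$ include those of the identity, so $\|\Delta P\|\ge\|\Delta Q\|$. By (3),

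$$\langle\Delta Q,C^{-1}\Delta N\rangle=\langle V\Delta Q,\Delta W\rangle\ge\frac{\mu L\|\Delta W\|^2+\|\Delta Q\|^2}{\mu+L}-\|U-V\|_2\|\Delta Q\|\|\Delta W\| .$$

Under the hypothesis, the right side is a positive definite quadratic form in $(\|\Delta Q\|,\|\Delta W\|)$. So $N$ is Lipschitz and strongly monotone in the inner product weighted by $C^{-1}$. Hence $I-\beta N$ is a contraction for small $\beta$, and Lemma 2 applies. ∎

### C. A single resource

**Theorem 3 (One resource, two groups).** Let $m=1$ and let $A$ have two closed classes. If

$$M_{ii}M_{jj}\ge M_{ij}M_{ji}\quad\text{for all } i,j, \tag{10}$$

then the conclusion of Theorem 1(a) holds. Otherwise there are quadratic costs for which DDGT diverges at all sufficiently small $\alpha$.

*Proof.* If $M$ has rank at most one, then (4) and (10) hold and Theorem 1(a) applies. Otherwise $C$ has a nonsingular $2\times2$ submatrix, whose diagonal or antidiagonal is positive. Nodes in the two corresponding intersections $\mathcal A_j\cap\mathcal B_l$ give a nonsingular principal $2\times2$ submatrix of $M$ with positive diagonal.

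Take $X=U$ and $Y=VC^{\mathsf T}$. For regular costs, $\Delta N=N_h\Delta Q$, where $N_h=Y^{\mathsf T}\operatorname{diag}(h)X$ and $h\in[1/L,1/\mu]^n$. The $2\times2$ matrix $N_h$ is nonnegative with trace $\sum_ih_iM_{ii}>0$. By the Cauchy–Binet formula,

$$\det N_h=\sum_{i<j}h_ih_j(M_{ii}M_{jj}-M_{ij}M_{ji}).$$

If (10) fails, this is negative for some positive $h$, and Lemma 3(a) applies.

If (10) holds, then $\det N_h>0$. With $\Sigma=\operatorname{diag}(1,-1)$, the matrices $-\Sigma N_h\Sigma$ form a polytope of Hurwitz matrices with nonnegative off-diagonal entries. We use the following theorem of Gurvits, Shorten and Mason [16]: if finitely many $2\times2$ matrices have nonnegative off-diagonal entries and every matrix in their convex hull is Hurwitz, then the associated switched linear system is uniformly exponentially stable under arbitrary switching.

Apply it to the vertices of the polytope. For small $c>0$ we obtain a norm
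$$\|q\|_*=\sup e^{2c\tau}\|q(\tau)\|,$$
where the supremum is over $\tau\ge0$ and all switched solutions of $\dot q=-N_hq$ starting at $q$. At each vertex, $\|e^{-\beta N_h}\|_*\le e^{-2c\beta}$, so $\|I-\beta N_h\|_*\le1-c\beta$ for small $\beta$. This extends to the polytope by convexity, and Lemma 2 applies. ∎

On a matched network, (10) reads $(U_{i1}-U_{j1})(V_{i1}-V_{j1})\ge0$. With one resource, the two sets of weights need only rank the nodes in the same order. With two resources, they must satisfy the identities (4).

## V. Examples

**Two substations and two customers.** Fix $0<\delta<1$ and let

$$A=\begin{bmatrix}1&0&0&0\\0&1&0&0\\ \frac14&\frac14&\frac12&0\\ \frac14&\frac14&0&\frac12\end{bmatrix},\qquad B^{\mathsf T}=\begin{bmatrix}1&0&0&0\\0&1&0&0\\ \frac{1+\delta}4&\frac{1-\delta}4&\frac12&0\\ \frac{1-\delta}4&\frac{1+\delta}4&0&\frac12\end{bmatrix}.$$

The network is matched, with $C=I$ and $\|U-V\|_2=\delta$. Along the cycle $1,3,2,4$, the two sides of (4) are $(1\pm\delta)^2/16$, so $M$ is not reversible. Condition (10) holds, so every regular single-resource instance converges at small stepsizes.

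For two resources, take

$$H_i=\begin{bmatrix}1&\tau_i\\ \tau_i&2\tau_i^2\end{bmatrix},\qquad(\tau_1,\dots,\tau_4)=(-1,\ 1,\ -4/\delta,\ 4/\delta).$$

Write $q_1,q_2$ for the rows of $Q$, and let $\Sigma=\operatorname{diag}(1,-1)$. The subspaces $q_2=\Sigma q_1$ and $q_2=-\Sigma q_1$ are invariant under $N$. In the coordinate $q_1$, the restrictions of $N$ are

$$\begin{bmatrix}2&-1\\-5&2\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}1&-5\\-1&2+32/\delta^2\end{bmatrix}.$$

Thus $\det N=3-32/\delta^2<0$. By Lemma 3(b), DDGT diverges at every stepsize.

The eigenvalues of the $H_i$ lie in $[1/3,\,33/\delta^2]$, so these costs have $\kappa\le99/\delta^2$. On the other hand, Theorem 2(b) gives convergence whenever $\kappa\le1/\delta^2$. The order $\kappa^{-1/2}$ in that theorem is therefore sharp.

If node 4 is deleted, $M$ becomes reversible. DDGT then solves (9) with $\lambda=\big(\frac1{1+\delta},\frac1{1-\delta},1\big)$.

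**Three nodes with symmetric weights.** Let nodes 1 and 2 average only their prices, and let nodes 2 and 3 average only their surpluses. Both $A$ and $B$ are symmetric, and

$$M=\frac14\begin{bmatrix}2&1&1\\2&1&1\\0&2&2\end{bmatrix}.$$

This matrix satisfies (10) but not (4). At small stepsizes DDGT converges for all regular costs with one resource, and it can diverge with two. No smaller network has this property, because (4) always holds for $n\le2$.

## VI. Conclusion

With at least two resources, DDGT converges at small stepsizes for all smooth strongly convex costs exactly when $A^\infty B^\infty$ is reversible. On matched networks, reversibility makes the limit the solution of a weighted multi-zone problem, and its failure allows divergence that no stepsize repairs. It remains to classify the single-resource case with three or more price-setting groups, and to treat local constraints on networks that are not matched.

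## Appendix

### A. Preliminary results

Call a factorization $M=XY^{\mathsf T}$ *pivoted* if $X$ and $Y$ are nonnegative and there are nodes $i_1,\dots,i_\rho$ such that row $i_t$ of each is a positive multiple of the $t$-th unit vector. On a matched network, $X=U$, $Y=VC$ is pivoted.

**Lemma 4.** Either $M$ has a pivoted factorization, or, after relabeling, it has a principal submatrix

$$\begin{bmatrix}a&b&b\\a&b&b\\c&e&e\end{bmatrix}\quad\text{with } a,b,e>0 \text{ and } ae\ne bc. \tag{11}$$

In the second case $M$ is not reversible.

*Proof.* Suppose that $a=C_{jl}$, $b=C_{jl'}$ and $e=C_{j'l'}$ are positive and that $c=C_{j'l}$ satisfies $ae\ne bc$. Then $j\ne j'$ and $l\ne l'$. Nodes chosen in $\mathcal A_j\cap\mathcal B_l$, $\mathcal A_j\cap\mathcal B_{l'}$ and $\mathcal A_{j'}\cap\mathcal B_{l'}$ give (11). Its two cycle products of length three are $b^2c\ne abe$.

Now suppose there are no such indices. Consider the bipartite graph with an edge $(j,l)$ whenever $C_{jl}>0$. Every path with three edges closes to a four-cycle whose $2\times2$ minor vanishes. Each connected component with an edge is therefore complete bipartite and carries a rank-one block of $C$.

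Thus $C=\sum_{t=1}^\rho f_tg_t^{\mathsf T}$, where the $f_t$ are nonnegative with disjoint supports, and likewise the $g_t$. Put $X=U[f_1\cdots f_\rho]$ and $Y=V[g_1\cdots g_\rho]$. For an edge $(j,l)$ of the $t$-th component, any $i_t\in\mathcal A_j\cap\mathcal B_l$ is a pivot. ∎

For $z\in\mathbb C^n$, write $Z=\operatorname{diag}(z)$ and $\psi(z)=\det(I+ZM)$. We identify $\mathbb C$ with $\mathbb R^2$, and hence $\mathbb C^n$ with $\mathbb R^{n\times2}$.

**Lemma 5.**

(a) Let $\mathbb H$ be an open half-plane with $0$ on its boundary. If $\psi$ has a zero in $(\mathbb H\cup\{0\})^n$, then it has one in $\mathbb H^n$.

(b) If $\operatorname{Re}z_i>0$ for all $i$ and $\eta\in\mathbb C^n$, then there are quadratic costs with $m=2$ such that $H\eta=Z\eta$.

*Proof.* (a) Let $\psi(z)=0$ and $\omega\in\mathbb H$. The polynomial $t\mapsto\psi(tz)$ equals $1$ at $t=0$ and vanishes at $t=1$. By Hurwitz's theorem, $t\mapsto\psi(tz+\varepsilon\omega\mathbf 1)$ has a root $t_\varepsilon\to1$ as $\varepsilon\downarrow0$. For small $\varepsilon$, the point $t_\varepsilon z+\varepsilon\omega\mathbf 1$ lies in $\mathbb H^n$.

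(b) If $\eta_i=0$, take $H_i=I$. Otherwise view $y=\eta_i$ and $g=z_i\eta_i$ as vectors in $\mathbb R^2$. Then $g^{\mathsf T}y=|\eta_i|^2\operatorname{Re}z_i>0$. With $y_\perp$ a unit vector orthogonal to $y$, the matrix $H_i=gg^{\mathsf T}/(g^{\mathsf T}y)+y_\perp y_\perp^{\mathsf T}$ is positive definite and maps $y$ to $g$. ∎

### B. Proof of Theorem 1

**Step 1: Reversibility gives a contraction.**

Let $M$ be reversible. By Lemma 4 it has a pivoted factorization, for which

$$M_{ii_t}=X_{it}Y_{i_tt},\qquad M_{i_ti}=X_{i_tt}Y_{it}. \tag{12}$$

Group the indices $t$ into blocks according to the component of $M$ that contains $i_t$. Row $t$ of the reduced map is

$$N_t(Q)=\sum_iY_{it}\,\phi_i\Big(\sum_{t'}X_{it'}q_{t'}\Big).$$

It depends on $q_{t'}$ through node $i$ only if $Y_{it}X_{it'}>0$. By (12), this means $i_t\to i\to i_{t'}$. We can therefore number the blocks so that each block of $N$ depends only on the same and earlier blocks of $Q$.

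Fix a block $\mathcal T$ with component $\mathcal K$, and put $\gamma_t=\lambda_{i_t}X_{i_tt}/Y_{i_tt}$. By (5) and (12),
$$\gamma_tY_{it}=\lambda_iX_{it}\qquad(i\in\mathcal K,\ t\in\mathcal T).$$
For $i\notin\mathcal K$, either $X_{it}=0$ for all $t\in\mathcal T$ or $Y_{it}=0$ for all $t\in\mathcal T$. Otherwise $i$ would lie on a path from $\mathcal K$ to $\mathcal K$.

Vary only the rows of $Q$ in $\mathcal T$, and put $P=XQ$ and $W=\Phi(P)$. The nodes outside $\mathcal K$ contribute nothing to the first sum below. Applying (3) and keeping only the pivots gives

$$\sum_{t\in\mathcal T}\gamma_t\,\Delta q_t^{\mathsf T}\Delta N_t=\sum_{i\in\mathcal K}\lambda_i\,\Delta p_i^{\mathsf T}\Delta w_i\ \ge\ \frac1{\mu+L}\sum_{t\in\mathcal T}\lambda_{i_t}X_{i_tt}^2\|\Delta q_t\|^2 .$$

So each block of $N$ is strongly monotone in its own variables, in the $\gamma$-weighted inner product, uniformly in the other variables.

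Let $\|\cdot\|_{(j)}$ be the $\gamma$-weighted norm of the $j$-th block, and let $Q^+=Q-\beta N(Q)$. Since $N$ is Lipschitz, there are $c,K>0$ such that, for small $\beta$,

$$\|\Delta Q^+\|_{(j)}\le(1-2c\beta)\|\Delta Q\|_{(j)}+K\beta\sum_{j'<j}\|\Delta Q\|_{(j')} .$$

Choose $\varepsilon\in(0,1)$ with $K\varepsilon/(1-\varepsilon)\le c$. Then $I-\beta N$ is $(1-c\beta)$-Lipschitz in the norm $\sum_j\varepsilon^j\|Q\|_{(j)}$. All constants depend only on $A,B,\mu,L$, so Lemma 2 proves part (a).

**Step 2: The submatrix (11) gives a negative eigenvalue.**

Suppose that $M$ has no pivoted factorization, so that it contains (11). Set $z_i=0$ outside these three nodes. Then

$$\psi(z)=1+az_1+bz_2+ez_3+(ae-bc)z_1z_3 .$$

Take $z_1=z_3$ of large modulus, with argument $0$ if $ae<bc$ and argument $\pi/3$ if $ae>bc$. The terms without $z_2$ then have a sum with negative real part. Hence $\psi$ vanishes for some $z_2$ with $\operatorname{Re}z_2>0$.

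By Lemma 5(a), $\psi(z)=0$ for some $z$ with all $\operatorname{Re}z_i>0$. Choose $\zeta\ne0$ with $ZM\zeta=-\zeta$. Lemma 5(b) with $\eta=M\zeta$ gives costs for which $HM\zeta=-\zeta$. For $m>2$, extend each $H_i$ by an identity block. Lemma 3(a) proves part (b) in this case.

From now on, $M$ is not reversible and has a pivoted factorization. If the network is matched, we use $X=U$ and $Y=VC$.

**Step 3: A violated cycle gives a zero of $\psi$ in the upper half-plane.**

Take a shortest sequence violating (4). Its length $\ell$ is at least $3$. Its nodes are distinct, since otherwise it would split into two shorter sequences that satisfy (4). Label the nodes $1,\dots,\ell$, with indices modulo $\ell$, in the direction for which

$$\prod_iM_{i,i+1}>\prod_iM_{i,i-1}\ge0. \tag{13}$$

The cycle has no chord. To see this, suppose $M_{ij}>0$ for distinct nonconsecutive nodes $i,j$ of the cycle. The shorter cycle $j,j+1,\dots,i$ has a positive product and satisfies (4), so $M_{ji}>0$. Multiply its identity (4) by that of the shorter cycle $i,i+1,\dots,j$, and cancel $M_{ij}M_{ji}$. The result contradicts (13).

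By (13), there are numbers $\theta_i>M_{i,i-1}/M_{i,i+1}$ with product one. Setting $J_0=1$ and $J_i=\theta_iJ_{i-1}$ gives positive numbers, indexed modulo $\ell$, with

$$M_{i,i+1}J_i>M_{i,i-1}J_{i-1}.$$

We next choose $\zeta_1,\dots,\zeta_\ell\in\mathbb C$ with $\operatorname{Im}(\bar\zeta_i\zeta_{i+1})=J_i$. For $j\le\ell-1$, give $\zeta_j$ the argument $j\pi/\ell$, and choose the moduli successively to satisfy the first $\ell-2$ equations. The last two equations are real-linear in $\zeta_\ell$. They are solvable because $\zeta_1$ and $\zeta_{\ell-1}$ are linearly independent over $\mathbb R$.

Put $\zeta_i=0$ off the cycle, and let $\eta=M\zeta$. Since there are no chords,

$$\operatorname{Im}(\bar\zeta_i\eta_i)=M_{i,i+1}J_i-M_{i,i-1}J_{i-1}>0\qquad(1\le i\le\ell).$$

Thus $z_i=-\zeta_i/\eta_i$ is defined and has positive imaginary part on the cycle. With $z_i=0$ elsewhere, we have $(I+ZM)\zeta=0$. By Lemma 5(a), $\psi$ has a zero $z$ with all $\operatorname{Im}z_i>0$.

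**Step 4: The pivots turn this zero into a negative determinant.**

Let $Z^0$ be the diagonal matrix with entry $1/M_{i_ti_t}$ at each pivot $i_t$ and zeros elsewhere. Then $Y^{\mathsf T}Z^0X=I$, so

$$0=\psi(z)=\det(I+Y^{\mathsf T}ZX)=\det\big(Y^{\mathsf T}(Z+Z^0)X\big).$$

The last expression is homogeneous in $Z+Z^0$. It therefore also vanishes at $Z'=-\sqrt{-1}\,(Z+Z^0)$, whose diagonal entries have positive real parts. Choose $q\ne0$ with $Y^{\mathsf T}Z'Xq=0$. Lemma 5(b) with $\eta=Xq$ gives quadratic costs with $m=2$ and $\det N=0$.

Now fix orthonormal eigenvectors of each $H_i$, and regard $\det N$ as a polynomial in the $2n$ eigenvalues. Each eigenvalue enters $N$ through a matrix of rank at most one. The polynomial is therefore affine in each variable, and hence harmonic. It is not identically zero, since substituting $H_i=Z^0_{ii}I$ gives $N=I$.

By the strong minimum principle, a nonzero harmonic polynomial takes negative values arbitrarily close to each of its zeros. So there are positive definite $H_i$ with $\det N<0$.

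For $m>2$, extend $H_i$ by the block $(Z^0_{ii}+\varepsilon)I_{m-2}$. For small $\varepsilon>0$, this multiplies $\det N$ by a positive number.

Lemma 3(a) now gives divergence at all small stepsizes. On a matched network, Lemma 3(b) gives divergence at every stepsize. ∎

## References

[1] J. Zhang, K. You, and K. Cai, "Distributed dual gradient tracking for resource allocation in unbalanced networks," *IEEE Trans. Signal Process.*, vol. 68, 2020; arXiv:1909.09937.

[2] S. Pu, W. Shi, J. Xu, and A. Nedić, "Push-pull gradient methods for distributed optimization in networks," *IEEE Trans. Autom. Control*, vol. 66, 2021; arXiv:1810.06653.

[3] R. Xin and U. A. Khan, "A linear algorithm for optimization over directed graphs with geometric convergence," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[4] K. Cai and H. Ishii, "Average consensus on general strongly connected digraphs," *Automatica*, vol. 48, 2012.

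[5] S. Yang, S. Tan, and J.-X. Xu, "Consensus based approach for economic dispatch problem in a smart grid," *IEEE Trans. Power Syst.*, vol. 28, 2013.

[6] W. Huo et al., "Differentially private dual gradient tracking for distributed resource allocation," arXiv:2403.18275.

[7] X. Xu, X. Chen, D. Shi, and L. Shi, "Event-triggered dual gradient tracking for distributed resource allocation," arXiv:2511.13362.

[8] L. Liang, G. Luo, and K. Yuan, "On the linear speedup of the push-pull method for decentralized optimization over digraphs," arXiv:2506.18075.

[9] W. Fan, Y. Liao, Q. Xu, B. Guo, and S. Dian, "Stochastic momentum tracking push-pull for decentralized optimization over directed graphs," arXiv:2604.08219.

[10] B. Ying and A. H. Sayed, "Information exchange and learning dynamics over weakly connected adaptive networks," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[11] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

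[12] K. J. Arrow and M. McManus, "A note on dynamic stability," *Econometrica*, vol. 26, 1958.

[13] A. Niederlinski, "A heuristic approach to the design of linear multivariable interacting control systems," *Automatica*, vol. 7, 1971.

[14] Y.-B. Choe, J. G. Oxley, A. D. Sokal, and D. G. Wagner, "Homogeneous multivariate polynomials with the half-plane property," *Adv. Appl. Math.*, vol. 32, 2004.

[15] M. Kummer, D. Plaumann, and C. Vinzant, "Hyperbolic polynomials, interlacers, and sums of squares," *Math. Program.*, vol. 153, 2015.

[16] L. Gurvits, R. Shorten, and O. Mason, "On the stability of switched positive linear systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[17] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.
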